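# Fixed-Budget Pure Exploration of Optimal Transport with Real-Valued Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the supplies and demands of an optimal transport problem affect the difficulty of identifying the best plan from a fixed budget of noisy route costs. We measure the difficulty by the *price*: the factor of the error exponent that every algorithm must lose against an allocation chosen with knowledge of the costs. With $d$ routes and small integer marginals, the price is $O(\log d)$. We first show that it can be $\Omega(\sqrt d)$ for general marginals, although the constraint matrix is totally unimodular. Then, we introduce the Square-Root Successive Assign (SqrtSA) algorithm, which is efficient for arbitrary real marginals and loses a factor of at most $8\sqrt d$. More precisely, the worst-case price is $\Theta(\min\{\sqrt d,\log M\})$ for integer marginals of total mass at most $M$, where $M\ge d$. It is $\Theta(k\log(1+d/k^2))$ for networks with no cycle longer than $k\le\sqrt d$. Finally, when all routes between $m$ suppliers and $m^2$ consumers are available, it lies between $m^{1-o(1)}$ and $O(m\log m)$.

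## 1 Introduction

In pure exploration, a player samples the arms of a bandit in order to answer a question about their means (Audibert et al., 2010). In the combinatorial version, she looks for the best member of a family of subsets of arms (Chen et al., 2014). Nakamura and Sugiyama (2024) studied the fixed-budget setting when the actions are real vectors. One of their two main examples is optimal transport (OT). Each route is an arm with an unknown mean cost, and the player must name the cheapest transport plan after $T$ observations.

Their Combinatorial Successive Assign (CSA) algorithm is sensitive to the marginals, that is, to the supplies and demands. It needs a list of the values that each route can carry, which they construct only for integer marginals, and its error bound contains ratios of differences of these values. The Peace algorithm of Katz-Samuels et al. (2020) is also sensitive to them, since it loses a logarithm of the numerical spread of the actions.

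One might expect this dependence to be an artifact. Whatever the marginals are, every edge of a transport polytope is parallel to a vector with entries in $\{0,\pm1\}$. The offline problem can be solved in a number of operations that does not depend on the marginals (Tardos, 1985). In the fixed-confidence setting, the best allocation can be learned at no asymptotic cost (Degenne and Koolen, 2019). We therefore ask:

> *How much of the fixed-budget error exponent is lost because the marginals are arbitrary numbers rather than small integers?*

We measure the loss by the minimax difficulty ratio of Degenne (2023), which we call the price. For best arm identification among $d$ Gaussian arms, the price is $\Theta(\log d)$ (Audibert et al., 2010; Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). For OT, the best bound we know of that is free of the marginals is $d$, which uniform sampling attains on every task (Degenne, 2023).

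In this work, we first show that the dependence is real. There are planar networks with $d$ routes whose price is $\Omega(\sqrt d)$, and the worst-case price grows linearly with the number of digits of the marginals until it reaches this value. We also prove polynomial lower bounds when every supplier is connected to every consumer.

Next, we introduce the SqrtSA algorithm, a modification of CSA that accepts arbitrary real marginals. It matches the $\sqrt d$ lower bound up to a constant factor, and it also has the optimal dependence on the length of the longest cycle. Finally, we record a variant of Peace which shows that our dependence on the number of digits is tight.

## 2 Problem Formulation

In this section, we define the model and the price. A *network* is a simple bipartite graph with $m$ suppliers, $n$ consumers, and $d$ edges, called routes. It is *complete* if $d=mn$, which is the case considered by Nakamura and Sugiyama (2024). Every node has a known nonnegative marginal, and the *total mass* is the sum of the supplies.

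A *plan* is a vector $\pi\in\mathbb R_{\ge0}^d$ whose entries at each node sum to the marginal of that node. Let $\mathcal P$ be the polytope of plans. The action class $\mathcal A$ is its set of vertices, and we assume $|\mathcal A|\ge2$.

Pulling route $s\in[d]$ gives an independent sample from $\mathcal N(\mu_s,1)$. Our upper bounds only need the noise to be $1$-sub-Gaussian. An *instance* is a vector $\mu$ for which $\pi^*=\arg\min_{\pi\in\mathcal A}\mu^\top\pi$ is unique. After at most $T$ pulls, the player outputs $\pi^{\mathrm{out}}$.

For a positive vector $N$, write $\|v\|_{1/N}=(\sum_s v_s^2/N_s)^{1/2}$. We call $N$ *admissible* for $\mu$ if

$$\|\pi-\pi^*\|_{1/N}\le\mu^\top(\pi-\pi^*)\qquad\text{for all }\pi\in\mathcal A. \tag{1}$$

The standard complexity of the instance (Chen et al., 2017; Katz-Samuels et al., 2020) is

$$\rho(\mu)=\inf\Big\{\sum_s N_s : N\text{ is admissible for }\mu\Big\}.$$

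Sampling with the best fixed proportions for $\mu$ and returning the empirically best plan gives the error exponent $1/(2\rho(\mu))$; see Degenne (2023).

**Definition 1 (Price).** $\mathrm{Price}(\mathcal A)$ is the infimum of the numbers $P$ for which some algorithm, given $\mathcal A$ and $T$, satisfies

$$\liminf_{T\to\infty}-\frac1T\log\Pr\nolimits_\mu[\pi^{\mathrm{out}}\ne\pi^*]\ge\frac1{2P\rho(\mu)}\qquad\text{for every instance }\mu.$$

A *cycle* is a vector $v\in\{0,\pm1\}^d$ whose nonzero entries alternate in sign along a simple cycle of the network. Its length $|v|$ is the size of its support. It is *feasible* at a plan $\pi$ if $\pi_s>0$ whenever $v_s=-1$.

We use the flow decomposition theorem (Ahuja et al., 1993, Section 3.5). For any two plans,

$$\pi'-\pi=\sum_i\lambda_iv^i,\qquad\lambda_i>0, \tag{2}$$

where the $v^i$ are cycles and every nonzero $v^i_s$ has the sign of $\pi'_s-\pi_s$. Consequently, $v^i$ is feasible at $\pi$ and $-v^i$ is feasible at $\pi'$. Adding any subset of the terms to $\pi$ gives a plan.

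Let $\Delta_s$ be the least cost $\mu^\top v$ of a cycle through $s$ that is feasible at $\pi^*$, with $\Delta_s=\infty$ if there is none. By (2), this is the G-gap used by Nakamura and Sugiyama (2024). Their hardness parameter $\mathbf H=\sum_s\Delta_s^{-2}$ satisfies $\mathbf H\le\rho(\mu)$, as we check in Lemma 1 of Appendix A.

## 3 Lower Bound of the Fixed-Budget OT Problem

In this section, we show that the price can be polynomial in the size of the network. Our bounds hold at every budget, in the following sense.

**Definition 2.** An action class is *$P$-hard* if there is a finite set of instances such that, for every $T$ and every algorithm, one of them satisfies

$$\Pr\nolimits_\mu[\pi^{\mathrm{out}}\ne\pi^*]\ge\frac14\exp\Big(-\frac{T}{2P\rho(\mu)}\Big).$$

One of these instances must recur for infinitely many $T$, so a $P$-hard class has price at least $P$. Below, $c$ and $C$ are positive universal constants.

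**Theorem 1.**

(a) *For all integers $k,d$ with $16\le k\le\sqrt d$, there is a planar network with at most $d$ routes, no cycle longer than $k$, and integer marginals, whose action class is $c\,k\log(1+d/k^2)$-hard.*

(b) *For all $d\ge128$ and $M\ge4096$, there is a planar network with at most $d$ routes and integer marginals of total mass at most $M$, whose action class is $c\min\{\sqrt d,\log M\}$-hard.*

The proof is in Appendix B. Intuitively, we place $J$ paths of length $\ell$ between two hubs and give them costs on widely separated scales. The $j$-th alternative instance makes the $j$-th path profitable. If its complexity, measured on its own scale, is $\rho_j$, then the price is at least of order $\sum_j1/\rho_j$.

If the earlier paths were left intact, each would be as expensive to verify as the $j$-th path. We would then have $\rho_j\approx j$ and obtain the logarithm of Carpentier and Locatelli (2016). Large marginals allow the $j$-th path to carry enough flow to saturate many arcs of all the earlier paths. This cuts them into short pieces, which have a small variance but still have a gap of $\ell$. As a result, $\rho_j\approx1+j/\ell$, and the choice $J\approx\ell\approx\sqrt d$ gives a price of order $\sqrt d$.

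Next, we consider complete networks.

**Theorem 2.** *Let $m$ be sufficiently large and $n\ge m$. The complete network with $m$ suppliers and $n$ consumers has integer marginals for which the action class is $c\sqrt m$-hard. If $n\ge m^2$, it has integer marginals for which the action class is $m\exp(-C\sqrt{\log m})$-hard.*

The proof is in Appendix C. For the second claim, almost $m$ paths of length almost $m$ must share the same suppliers without creating shortcuts for each other. We obtain such paths from the convexity idea of Behrend (1946), in the spirit of the induced matchings of Ruzsa and Szemerédi (1978).

## 4 The Square-Root Successive Assign (SqrtSA) Algorithm

In this section, we first describe an algorithm for arbitrary real marginals. Then, we bound its probability of error and count its oracle calls.

### 4.1 SqrtSA Algorithm

Let $k$ be an integer upper bound on the length of a cycle. The choice $k=2\min\{m,n\}$ is always valid. Define

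$$\psi_r=\min\Big\{\frac1{\sqrt r},\frac kr\Big\},\qquad\Psi=\sum_{r=1}^d\psi_r .$$

Comparing the sum with an integral gives

$$\Psi\le2\sqrt d,\qquad\text{and}\qquad\Psi\le k\big(2+\log(d/k^2)\big)\quad\text{if }k\le\sqrt d. \tag{3}$$

---

**Algorithm 1: SqrtSA**

**Input:** the network, the marginals, and a budget $T>d$.

Set $S_d=[d]$ and $\mathcal P_d=\mathcal P$. For $r=d,d-1,\dots,1$:

1. Pull each route in $S_r$ until it has $T_r=\lceil(T-d)\psi_r/\Psi\rceil$ samples. Let $\hat\mu$ be the empirical means.
2. Compute a plan $\hat\pi$ that minimizes $\hat\mu^\top\pi$ over $\mathcal P_r$.
3. For each $s\in S_r$, let $\hat\Delta_s$ be the least value of $\hat\mu^\top v$ over cycles $v$ through $s$ that are supported in $S_r$ and feasible at $\hat\pi$. If there is none, let $\hat\Delta_s=\infty$.
4. Choose $p\in\arg\max_{s\in S_r}\hat\Delta_s$. Set $\pi^{\mathrm{out}}_p=\hat\pi_p$, $S_{r-1}=S_r\setminus\{p\}$, and $\mathcal P_{r-1}=\{\pi\in\mathcal P_r:\pi_p=\hat\pi_p\}$.

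**Output:** $\pi^{\mathrm{out}}$.

---

Fixing one coordinate per phase comes from the CSAR algorithm of Chen et al. (2014) and from CSA. We make two changes.

First, we optimize over all plans that agree with the assigned values, and we compute gaps from cycles. Thus no list of possible values is needed. The set $\mathcal P_{r-1}$ is never empty, since it contains $\hat\pi$.

Second, we replace the harmonic schedule $1/r$ by $\psi_r$, which saves a logarithmic factor. Non-harmonic schedules for best arm identification were studied by Shahrampour et al. (2017).

### 4.2 Theoretical Analysis of SqrtSA Algorithm

#### 4.2.1 An Upper Bound of the Probability of Error

**Theorem 3.** *Let $\kappa=\min\{k,\sqrt d\}$. For any network, any real marginals, and any instance $\mu$, the SqrtSA algorithm uses at most $T$ samples and satisfies*

$$\Pr[\pi^{\mathrm{out}}\ne\pi^*]\le d^{\kappa+1}\exp\Big(-\frac{T-d}{8\Psi\rho(\mu)}\Big).$$

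*In particular, $\mathrm{Price}(\mathcal A)\le4\Psi\le8\sqrt d$.*

The proof is in Appendix D. It treats long and short cycles differently. A feasible cycle of length $q$ costs at least $q/\sqrt\rho$, so a long cycle is protected by its own gap. A short cycle has a small variance, and it only has to be estimated to within the largest gap of the $r$ remaining routes, which is at least $\sqrt{r/\rho}$. The two cases meet at $q=\sqrt r$.

#### 4.2.2 The Oracle Complexity

Step 2 is an ordinary OT problem on the routes in $S_r$, with the assigned flows subtracted from the marginals.

For Step 3, consider the residual graph of $\hat\pi$ on $S_r$. It has no negative cycle because $\hat\pi$ is optimal. For each of the at most two directions in which $s$ can be traversed, a cheapest cycle is found by one shortest-path computation that avoids $s$.

The algorithm therefore solves $d$ OT problems and at most $2d^2$ shortest-path problems. Apart from drawing and averaging the samples, it is strongly polynomial (Tardos, 1985).

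## 5 The Halving Algorithm for Integer Marginals

In this section, we show that the term $\log M$ in Theorem 1(b) is tight. The algorithm is the fixed-budget Peace algorithm of Katz-Samuels et al. (2020), with the variance in place of the Gaussian width. We claim no novelty for it, and it enumerates $\mathcal A$.

### 5.1 Halving Algorithm

Suppose that the marginals are integers of total mass at most $M$. For $Z\subseteq\mathcal A$, define

$$\Lambda(Z)=\min_w\max_{\pi,\pi'\in Z}\|\pi-\pi'\|^2_{1/w},$$

where $w$ ranges over probability vectors and $0/0=0$.

The algorithm starts from $Z=\mathcal A$ and runs for at most $I=\lfloor\log_2(2dM^2)\rfloor+1$ phases, stopping when $|Z|=1$. In each phase, it takes the minimizer $w$ and draws $\lceil w_s(T/I-d)\rceil$ fresh samples of each route $s$. It then sorts $Z$ by increasing empirical cost and keeps the longest prefix whose value of $\Lambda$ is at most $\Lambda(Z)/2$.

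### 5.2 Theoretical Analysis of the Halving Algorithm

**Proposition 4.** *For $T>dI$, the halving algorithm uses at most $T$ samples and errs with probability at most $I|\mathcal A|\exp\big(-\frac{T/I-d}{16\rho(\mu)}\big)$. In particular, $\mathrm{Price}(\mathcal A)\le8I$.*

The proof is in Appendix E. Combining Theorems 1–3, Proposition 4, and (3), we obtain the answer to our question.

**Corollary 5.** *The largest price over each of the following families is as shown.*

| Networks | Marginals | Largest price |
|---|---|---|
| at most $d$ routes | real | $\Theta(\sqrt d)$ |
| at most $d$ routes | integer, total mass at most $M$, with $M\ge d\ge4096$ | $\Theta(\min\{\sqrt d,\log M\})$ |
| at most $d$ routes, no cycle longer than $k$, with $16\le k\le\sqrt d$ | real | $\Theta(k\log(1+d/k^2))$ |
| complete, $m$ suppliers and $m^2$ consumers | real | between $m^{1-o(1)}$ and $O(m\log m)$ |

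### 5.3 Comparison with Existing Works

**Nakamura and Sugiyama (2024).** The error exponent guaranteed for CSA is of order $1/(L^4U_{\mathcal A}^2\mathbf H_2\log d)$. Here, $\mathbf H_2$ equals $\mathbf H$ up to a logarithmic factor, while $L$ and $U_{\mathcal A}$ are ratios of coordinate differences of actions and depend on the marginals. The factor $\Psi$ in Theorem 3 does not depend on them.

They also ask whether the factor $\log d$ of Carpentier and Locatelli extends to general action classes. Since $\mathbf H\le\rho$, Theorem 1 gives OT classes with the larger factor $\sqrt d$. The statement in terms of $\rho$ is the stronger one, because $\mathbf H$ already underestimates $\rho$ by a factor of $d$ on a single cycle.

**Degenne (2023).** This work shows that the price is at most $d$ on every task, with equality for a positivity test that is not a linear optimization problem. Our change of measure is the one used there, in Carpentier and Locatelli (2016), and in Komiyama et al. (2022). What is new in our lower bounds is the construction of the networks and marginals.

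**Balagopalan et al. (2026).** They convert fixed-confidence algorithms into fixed-budget algorithms at the cost of a factor logarithmic in the budget. This is consistent with our results, since the costs in our hard instances span many scales. Theorem 1 shows that, for OT, no algorithm can stay within a factor $\mathrm{polylog}(d)$ of the exponent $1/(2\rho)$ on all instances.

## 6 Conclusion

In this paper, we determined how much arbitrary marginals can cost in fixed-budget pure exploration of OT. They raise the worst-case price from $\Theta(\log d)$ to $\Theta(\sqrt d)$, and the efficient SqrtSA algorithm attains the latter order. Two points remain open. For complete $n\times n$ networks, we only know that the largest price lies between $\Omega(\sqrt n)$ and $O(n)$. Also, our optimality claims concern the exponent, and we do not know the best prefactor in Theorem 3.

## Appendix A: Preparatory Lemmas

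Here, we prove three lemmas. The first expresses admissibility in terms of cycles.

**Lemma 1.** *Let $\pi^*$ be a plan, $\mu\in\mathbb R^d$, and $N$ a positive vector.*

(a) *Inequality (1) holds if and only if $\|v\|_{1/N}\le\mu^\top v$ for every cycle $v$ feasible at $\pi^*$. In that case, (1) holds on all of $\mathcal P$, and $\pi^*$ is the unique optimal plan.*

(b) *If $\pi^*$ is the unique optimal plan, then $\mathbf H\le\rho(\mu)$, and every cycle $v$ feasible at $\pi^*$ satisfies $\mu^\top v\ge|v|/\sqrt{\rho(\mu)}$.*

*Proof.* (a) Inequality (1) extends from $\mathcal A$ to $\mathcal P$ by convexity of the norm. Applying it to $\pi^*+tv$ for small $t>0$ gives the condition on cycles. The converse follows from (2) and the triangle inequality. Uniqueness holds because the left-hand side of (1) is positive for $\pi\ne\pi^*$.

(b) Let $N$ be admissible and let $v$ be feasible at $\pi^*$. If $v_s\ne0$, then $N_s^{-1/2}\le\mu^\top v$ by (a). Hence $N_s\ge\Delta_s^{-2}$. Also, the Cauchy–Schwarz inequality gives

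$$|v|\le\Big(\sum_sN_s\Big)^{1/2}\|v\|_{1/N}\le\Big(\sum_sN_s\Big)^{1/2}\mu^\top v.$$

Taking the infimum over $N$ proves both claims. ∎

The next lemma turns a chain of faces of $\mathcal P$ into a lower bound.

**Lemma 2.** *Let $E_0,\dots,E_{J+1}$ be disjoint sets of routes such that exactly one plan $\pi^0$ vanishes on their union. Let $\mathcal F_j$ be the set of plans that vanish on $E_{j+1}\cup\dots\cup E_{J+1}$. Suppose that for each $j\in[J]$ there are a plan $\pi^j\in\mathcal F_j\setminus\{\pi^0\}$, a vector $u^j\in[-1,1]^d$ supported on $E_j$, and a positive vector $N^j$ with $\sum_sN^j_s\le\rho_j$, such that*

$$\|\pi-\pi^j\|_{1/N^j}\le(u^j)^\top(\pi-\pi^j)\qquad\text{for all }\pi\in\mathcal F_j. \tag{4}$$

*Then the action class is $Q/16$-hard, where $Q=\sum_{j=1}^J1/\rho_j$.*

*Proof.* **Step 1: The instances.** Let $K>1$. Define $\mu^0_s=K^i$ for $s\in E_i$, and $\mu^0_s=0$ on all other routes. The unique optimal plan for $\mu^0$ is $\pi^0$. Let $\mu^j$ agree with $K^ju^j$ on $E_j$ and with $\mu^0$ elsewhere.

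Fix $j\in[J]$ and a vertex $\pi\ne\pi^j$. As $K\to\infty$, the quantity $K^{-j}(\mu^j)^\top(\pi-\pi^j)$ tends to $(u^j)^\top(\pi-\pi^j)$ if $\pi\in\mathcal F_j$, and to $+\infty$ otherwise. There are finitely many pairs $(j,\pi)$. By (4), we can therefore fix $K$ so that

$$K^{-j}(\mu^j)^\top(\pi-\pi^j)\ge\tfrac1{\sqrt2}\|\pi-\pi^j\|_{1/N^j}\qquad\text{for all }j\in[J],\ \pi\in\mathcal A.$$

Then $\pi^j$ is the unique optimal plan for $\mu^j$, and $2K^{-2j}N^j$ is admissible. Thus

$$\rho(\mu^j)\le2K^{-2j}\rho_j. \tag{5}$$

**Step 2: A change of measure.** Fix $T$ and an algorithm. If it errs on $\mu^0$ with probability more than $1/2$, we are done. Otherwise, let $t_j$ be the expected number of pulls of $E_j$ under $\mu^0$. Since $\sum_jt_j\le T$, some $j\in[J]$ satisfies $t_j\le T/(Q\rho_j)$.

The vectors $\mu^0$ and $\mu^j$ differ only on $E_j$, and by at most $2K^j$ in each coordinate. Let $x\ge1/2$ and $y$ be the probabilities of outputting $\pi^0$ under $\mu^0$ and $\mu^j$, respectively. The chain rule and data processing for the KL divergence (Kaufmann et al., 2016, Lemma 1) give

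$$2K^{2j}t_j\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge\frac12\log\frac1y-\log2.$$

The output $\pi^0$ is wrong for $\mu^j$. By (5), the probability of error on $\mu^j$ is at least

$$y\ge\frac14\exp\Big(-\frac{4K^{2j}T}{Q\rho_j}\Big)\ge\frac14\exp\Big(-\frac{8T}{Q\rho(\mu^j)}\Big).\qquad∎$$

Our constructions are easier to describe with capacities. Let $D$ be a directed graph without loops, with positive integer capacities. Each arc has a *level* in $\{0,\dots,J\}$, and $D_j$ consists of the arcs of level at most $j$.

A *circulation* is a vector $z$ with $0\le z_e\le\mathrm{cap}(e)$ that conserves flow at every node. A *residual cycle* of $z$ is a simple cycle of the underlying undirected graph, traversed so that its forward arcs have $z_e<\mathrm{cap}(e)$ and its backward arcs have $z_e>0$. Its cost is the total cost of the forward arcs minus that of the backward arcs.

We convert $D$ to a network $G(D)$ by the standard subdivision. Each node becomes a supplier whose supply is the total capacity of its outgoing arcs. Each arc $e$ becomes a consumer with demand $\mathrm{cap}(e)$, joined by one route to the head of $e$ and by one route to its tail. Let the head route carry $z_e$ and the tail route carry $\mathrm{cap}(e)-z_e$. The supply constraints then say exactly that $z$ conserves flow. Hence plans correspond to circulations, and feasible cycles correspond to residual cycles.

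**Lemma 3.** *Suppose that for each $j\in[J]$ there are*

- *a nonzero circulation $z^j$ supported on $D_j$,*
- *costs in $[-1,1]$ on the arcs of level $j$, all other costs being zero, and*
- *positive weights $N_e$ on $D_j$ with sum at most $h_j$,*

*such that every residual cycle of $z^j$ in $D_j$ has cost at least $(\sum_{e}1/N_e)^{1/2}$, where the sum is over the arcs of the cycle. Then the action class of $G(D)$ is $\frac1{80}\sum_{j=1}^Jh_j^{-1}$-hard. The same holds, with suitable integer marginals, for every complete network with at least as many suppliers and consumers as $G(D)$.*

*Proof.* For $0\le i\le J$, let $E_i$ be the head routes of the arcs of level $i$, and let $E_{J+1}=\emptyset$. Only the plan of the zero circulation vanishes on all these sets. Let $\pi^j$ correspond to $z^j$, and let $u^j$ put the given costs on the head routes.

Give weight $2N_e$ to both routes of each arc $e$ of $D_j$, and spread a further weight $h_j$ over the other routes, if there are any. The total weight is at most $5h_j$. The set $\mathcal F_j$ is the polytope of plans of the network with $E_{j+1},\dots,E_{J+1}$ deleted. Its feasible cycles at $\pi^j$ are the residual cycles of $z^j$ in $D_j$, and each has squared norm $\sum_e1/N_e$. Lemma 1(a) gives (4), so Lemma 2 applies with $\rho_j=5h_j$.

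For a complete network, attach each additional node by one route to a node of $G(D)$ on the other side. Give the new node marginal $1$, and raise the marginal of its neighbor by $1$. Put all the routes that are still missing into $E_{J+1}$. Once these are deleted, the attaching routes carry a constant flow and lie on no cycle, so the same argument applies. ∎

## Appendix B: Proof of Theorem 1

**Step 1: The graph.** Let $\ell\ge4$ be a power of two and $J\ge1$. Take two hubs $a,b$ and internally disjoint directed paths $W_0,\dots,W_J$ from $a$ to $b$, each with $\ell$ arcs. The arcs of $W_i$ have level $i$ and capacity $4^i$.

Write $a=x_0,x_1,\dots,x_\ell=b$ for the nodes of $W_i$. For each even $t$ with $0<t<\ell$, the *shunt at $t$* is the pair of arcs

$$b\to x_{t-1},\qquad x_t\to a,$$

both with capacity $4^i$. Its level is $i+q$, where $q\ge1$ is the least integer such that $\ell/2^q$ divides $t$. We omit shunts of level greater than $J$. This defines $D$.

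Let $\ell_q=\max\{2,\ell/2^q\}$. In $D_j$, the path $W_j$ has no shunts. For $1\le q\le j$, the path $W_{j-q}$ has shunts exactly at the multiples of $\ell_q$ strictly between $0$ and $\ell$. There is at least one such shunt, and there are fewer than $2^q$.

**Step 2: The circulation.** Fix $j\in[J]$. For every $i<j$ and every shunt of $W_i$ in $D_j$, send $4^i$ units along

$$b\to x_{t-1}\to x_t\to a.$$

These three-arc paths are arc-disjoint, and their arcs are saturated. Return the total from $a$ to $b$ along $W_j$. The total is positive and less than $\sum_{q\ge1}2^q4^{j-q}=4^j$, so we obtain a nonzero circulation $z^j$. Give cost $-1$ to the arcs of $W_j$ and cost $0$ to all other arcs.

**Step 3: The residual cycles.** Consider $W_{j-q}$ together with its shunts in $D_j$. The permitted moves are

- $a\to x_t$, $\;x_t\to x_{t-1}$, and $x_{t-1}\to b$, if there is a shunt at $t$;
- $x_{t-1}\to x_t$, if there is no shunt at $t$.

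No move enters $a$ or leaves $b$. If there is a shunt at $t$, then there is none at the odd index $t-1$, so the only move out of $x_{t-1}$ goes to $b$. Hence these moves contain no cycle, and every path from $a$ to $b$ formed by them has at most $\ell_q+1\le2\ell_q$ arcs.

It follows that every residual cycle in $D_j$ consists of one such path, for some $q$, followed by $W_j$ backward. Its cost is $\ell$.

**Step 4: The weights.** Give weight $2/\ell$ to each arc of $W_j$. Give weight $4\ell_q/\ell^2$ to each arc of $W_{j-q}$ and of its shunts, which are at most $2\ell$ arcs in all. On every residual cycle,

$$\sum_e\frac1{N_e}\le\ell\cdot\frac\ell2+2\ell_q\cdot\frac{\ell^2}{4\ell_q}=\ell^2,$$

as Lemma 3 requires. The total weight is at most

$$2+\sum_{q=1}^j\frac{8\ell_q}\ell\le2+\sum_{q=1}^j\Big(\frac8{2^q}+\frac{16}\ell\Big)\le16\Big(1+\frac j\ell\Big).$$

Therefore, the action class of $G(D)$ is $P$-hard with

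$$P=\frac1{1280}\sum_{j=1}^J\frac\ell{\ell+j}\ge\frac\ell{1280}\log\Big(1+\frac J{\ell+1}\Big). \tag{6}$$

**Step 5: Conclusion.** The graph $D$ has at most $2\ell(J+1)$ arcs and at most that many nodes. Thus $G(D)$ has at most $4\ell(J+1)$ routes. Its total mass is the sum of the capacities, which is at most $3\ell\,4^J$.

Deleting $a$ and $b$ from $D$ leaves disjoint paths with $\ell-1$ nodes each. A simple cycle meets at most two of them, so every cycle of $G(D)$ has length at most $4\ell$. Drawing these paths along a line, with $a$ above and $b$ below, shows that $G(D)$ is planar.

For (a), let $\ell$ be the largest power of two not exceeding $k/4$, and let $J=\lfloor d/k\rfloor-1$. There are at most $d$ routes and no cycle longer than $k$. Moreover, $\ell>k/8$, $\ell+1\le k/2$, and $J\ge d/(2k)$. Hence (6) is at least $c\,k\log(1+d/k^2)$.

For (b), let $J=\ell$ be the largest power of two with $8\ell^2\le d$ and $8^\ell\le M$. Then $\ell\ge4$. There are at most $d$ routes, and the total mass is at most $3\ell\,4^\ell\le8^\ell\le M$. Every term of the sum in (6) is at least $1/2$, so $P\ge\ell/2560\ge c\min\{\sqrt d,\log M\}$. ∎

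## Appendix C: Proof of Theorem 2

For the first claim, use the graph of Appendix B with $J=\ell$ equal to the largest power of two such that $4\ell^2\le m$. It has at most $m$ nodes and at most $m$ arcs, so the last part of Lemma 3 gives the result. We now prove the second claim.

**Step 1: Many long paths on few nodes.** Let $p=\lceil\sqrt{\log m}\,\rceil$, and let $g$ be the largest integer with $24p\,3^pg^{p+2}\le m$. For large $m$, we have $2\le g\le e^{\sqrt{\log m}}$. Put $B=g^p$. The maximality of $g$ gives $24p\,3^p(2g)^{p+2}>m$, and hence

$$B\ge m\exp(-O(\sqrt{\log m})). \tag{7}$$

For $x\in\{0,\dots,g-1\}^p$ and $w\in\{0,2,\dots,2g-2\}^p$, define

$$\mathrm{left}(w,x)=(w+x,\|x\|_2^2),\qquad\mathrm{right}(w,x)=(w-x,\|x\|_2^2).$$

Let $V$ be the disjoint union of the set of left points and the set of right points. Then $|V|\le2(3g)^p\,pg^2$.

List the grid $\{0,\dots,g-1\}^p$ in snake order as $x^1,\dots,x^B$, so that consecutive points are at distance $1$. For each of the $B$ values of $w$, let $R_w$ be the path

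$$\mathrm{left}(w,x^1),\ \mathrm{right}(w,x^1),\ \mathrm{left}(w,x^2),\ \dots,\ \mathrm{right}(w,x^B).$$

We claim that if $w\ne w'$, then no edge of $R_w$ has both ends on $R_{w'}$. Such an edge joins $\mathrm{left}(w,x)$ and $\mathrm{right}(w,x')$, where $\|x-x'\|_2\le1$. Suppose that these points equal $\mathrm{left}(w',y)$ and $\mathrm{right}(w',y')$. Then

$$x+x'=y+y',\qquad\|x\|_2=\|y\|_2,\qquad\|x'\|_2=\|y'\|_2.$$

The parallelogram law gives $\|y-y'\|_2=\|x-x'\|_2\le1$. Therefore

$$w'-w=x-y=\tfrac12\big((x-x')-(y-y')\big)$$

has norm at most $1$. Its entries are even, so $w=w'$, which proves the claim. Put $J=B-1$, and rename the paths $R_0,\dots,R_J$.

**Step 2: One tree for each level.** Take eight copies of $V$, indexed by $\alpha\in\{0,\dots,7\}$, with indices read modulo $8$. For each $j\in\{0,\dots,J\}$, add eight *junction* nodes $y_{j,\alpha}$. There are at most $8|V|+8B\le m$ nodes in total.

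We define a tree $\mathcal T_j$ spanning the eight copies and the junctions of levels at most $j$. Its *spine* is the path

$$y_{j,0},\ R_j^{(0)},\ y_{j,1},\ R_j^{(1)},\ \dots,\ y_{j,7},\ R_j^{(7)},$$

where $R_j^{(\alpha)}$ is the path $R_j$ in copy $\alpha$. All other nodes are leaves, attached as follows:

- each remaining left point of copy $\alpha$ is attached to $y_{j,\alpha+2}$;
- each remaining right point of copy $\alpha$ is attached to $y_{j,\alpha+3}$;
- each older junction $y_{i,\alpha}$, with $i<j$, is attached to $y_{j,\alpha+4}$.

Let $\phi_j$ of a spine node be its distance from $y_{j,0}$ along the spine, and let each leaf inherit the value of its neighbor. With $\ell=2B+1$, we have $\phi_j(y_{j,\alpha})=\alpha\ell$, and the spine has fewer than $8\ell$ edges. We claim that

$$|\phi_j(\xi)-\phi_j(\eta)|\ge\ell\qquad\text{for every edge }\{\xi,\eta\}\text{ of }\mathcal T_i\text{ with }i<j. \tag{8}$$

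It suffices to check that the positions $\phi_j/\ell$ of the two ends are at distance at least $1$ on the circle $\mathbb R/8\mathbb Z$. In copy $\alpha$, the spine nodes have positions in $[\alpha,\alpha+1]$, the other left points have position $\alpha+2$, and the other right points have position $\alpha+3$. There are three kinds of edges in $\mathcal T_i$.

1. An edge of $R_i^{(\alpha)}$ joins a left point and a right point of copy $\alpha$. By Step 1, they are not both on the spine of $\mathcal T_j$, so their positions are at distance at least $1$.
2. An edge from $y_{i,\alpha}$ to a copy of $V$ ends in one of the copies $\alpha-3,\dots,\alpha$. That end has position in $[\alpha-3,\alpha+3]$, whereas $y_{i,\alpha}$ has position $\alpha+4$.
3. An edge between two junctions joins indices that differ by $4$, so the positions also differ by $4$.

This proves (8).

**Step 3: Orientations and capacities.** The arcs of level $j$ in $D$ are the edges of $\mathcal T_j$, which we orient by induction. Orient $\mathcal T_0$ arbitrarily and give it unit capacities.

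Let $j\ge1$, and call the arcs of $D_{j-1}$ *old*. By (8), after replacing $\phi_j$ with $-\phi_j$ if necessary, $\phi_j$ increases along at least one old arc. Saturate every old arc along which $\phi_j$ increases, and put zero flow on the other old arcs.

The resulting imbalances at the nodes sum to zero, so there is a unique integer flow on the tree $\mathcal T_j$ that restores conservation. Orient each edge of $\mathcal T_j$ along this flow, or arbitrarily if it carries none. Let its capacity be its flow plus one. We obtain a nonzero circulation $z^j$ on $D_j$.

Give each arc of level $j$ the cost $\phi_j(\mathrm{head})-\phi_j(\mathrm{tail})\in\{0,\pm1\}$.

**Step 4: The weights.** Consider a residual cycle of $z^j$ in $D_j$. Since $\mathcal T_j$ is a tree, the cycle contains $t\ge1$ old arcs. Each old arc can only be traversed in the direction in which $\phi_j$ decreases, and the decrease is at least $\ell$ by (8). The changes of $\phi_j$ around the cycle sum to zero. The cost of the cycle is the total change along its arcs of level $j$, so it is at least $t\ell$.

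The cycle contains fewer than $8\ell$ spine edges. It contains at most $2t$ leaf edges of $\mathcal T_j$, because at the leaf end of each such edge it must continue along an old arc. Give weight $16/\ell$ to the spine edges and $6/\ell^2$ to all other arcs of $D_j$. Then

$$\sum_e\frac1{N_e}\le8\ell\cdot\frac\ell{16}+3t\cdot\frac{\ell^2}6\le(t\ell)^2,$$

as Lemma 3 requires.

**Step 5: Conclusion.** The graph $D$ has at most $m$ nodes and at most $Bm\le m^2\le n$ arcs. Since $2B\le\ell\le m$, the total weight at each level is at most

$$128+\frac{6Bm}{\ell^2}\le\frac{131m}\ell .$$

By Lemma 3, the complete network has integer marginals for which the action class is $P$-hard with

$$P=\frac{J\ell}{80\cdot131\,m}\ge\frac{cB^2}m .$$

By (7), this is at least $m\exp(-C\sqrt{\log m})$. ∎

## Appendix D: Proof of Theorem 3

The route assigned in phase $r$ is pulled $T_r$ times in total. The number of samples is therefore $\sum_rT_r\le(T-d)+d=T$.

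Write $\rho=\rho(\mu)$ and $\theta_r=\sqrt{r/\rho}$. We may assume that an infinite sequence of samples is drawn in advance for every route. Let $\hat\mu^{(r)}$ be the vector of the means of the first $T_r$ samples. In phase $r$, it agrees with $\hat\mu$ on $S_r$, and the other coordinates do not affect the algorithm.

Let $\tau$ be the event that, for every $r\in[d]$ and every cycle $v$ feasible at $\pi^*$,

$$(\hat\mu^{(r)})^\top v>\mu^\top v-\tfrac12\max\{\mu^\top v,\theta_r\}. \tag{9}$$

The theorem follows from the next two lemmas.

**Lemma 4.** *With $x=(T-d)/(8\Psi\rho)$, we have $\Pr[\tau]\ge1-d^{\kappa+1}e^{-x}$.*

*Proof.* Fix $r$ and a cycle $v$ of length $q$ that is feasible at $\pi^*$. The error $(\hat\mu^{(r)}-\mu)^\top v$ is sub-Gaussian with variance proxy $q/T_r$. By Lemma 1(b), $\max\{\mu^\top v,\theta_r\}^2\ge\max\{q^2,r\}/\rho$. Thus (9) fails with probability at most

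$$\exp\Big(-\frac{T_r\max\{q,r/q\}}{8\rho}\Big)\le\exp\big(-x\,\psi_r\max\{q,r/q\}\big).$$

Let $\kappa_r=\min\{k,\sqrt r\}\le\kappa$, so that $\psi_r=\kappa_r/r$. If $q\le\kappa_r$, then $\psi_r\,r/q\ge1\ge q/\kappa$. If $q>\kappa_r$, then $\kappa_r=\sqrt r$ because $q\le k$, and so $\psi_rq=q/\kappa_r$. In both cases,

$$\psi_r\max\{q,r/q\}\ge\max\{1,q/\kappa\}.$$

Feasible cycles have positive cost, so $v$ and $-v$ are not both feasible. Hence there are at most $\binom dq\le d^q/q!$ feasible cycles of length $q$, and every cycle has $q\ge4$. We may assume $d^\kappa e^{-x}\le1$, since otherwise the claim is trivial. A union bound gives

$$1-\Pr[\tau]\le d\sum_{q\ge4}\frac{d^q}{q!}e^{-x\max\{1,q/\kappa\}}\le d\sum_{q\ge4}\frac{(d^\kappa e^{-x})^{\max\{1,q/\kappa\}}}{q!}\le d^{\kappa+1}e^{-x}.\qquad∎$$

**Lemma 5.** *On the event $\tau$, the algorithm outputs $\pi^*$.*

*Proof.* We have $\pi^*\in\mathcal P_d$. Assume that $\pi^*\in\mathcal P_r$; we show that phase $r$ assigns a correct value. For any $\pi\in\mathcal P_r$, all cycles in the decomposition (2) of $\pi-\pi^*$ are supported in $S_r$ and feasible at $\pi^*$.

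First, we show that a route with a wrong value has a small empirical gap. Suppose that $\hat\pi_s\ne\pi^*_s$. The decomposition of $\hat\pi-\pi^*$ contains a cycle $v$ through $s$, and $-v$ is feasible at $\hat\pi$. By (9) and $\mu^\top v>0$,

$$\hat\Delta_s\le-\hat\mu^\top v<\tfrac12\max\{\mu^\top v,\theta_r\}-\mu^\top v\le\theta_r/2. \tag{10}$$

Next, we find a route with a large empirical gap. Since $|S_r|=r$ and $\mathbf H\le\rho$, some $e\in S_r$ has $\Delta_e\ge\theta_r$. By (9), every cycle through $e$ that is supported in $S_r$ and feasible at $\pi^*$ has empirical cost more than $\theta_r/2$.

Take any $\pi\in\mathcal P_r$ and decompose $\pi-\pi^*$. The coefficients of the cycles through $e$ sum to $|\pi_e-\pi^*_e|$. Removing these terms from $\pi$ gives a plan $\pi'\in\mathcal P_r$. Since $\hat\pi$ is empirically optimal in $\mathcal P_r$,

$$\hat\mu^\top(\pi-\hat\pi)\ge\hat\mu^\top(\pi-\pi')\ge\frac{\theta_r}2\,|\pi_e-\pi^*_e|. \tag{11}$$

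Taking $\pi=\hat\pi$ in (11) gives $\hat\pi_e=\pi^*_e$. Now let $v$ be any cycle in the definition of $\hat\Delta_e$. Taking $\pi=\hat\pi+tv$ for small $t>0$ gives $\hat\mu^\top v\ge\theta_r/2$. Hence $\hat\Delta_e\ge\theta_r/2$.

The chosen route $p$ therefore satisfies $\hat\Delta_p\ge\theta_r/2$. By (10), $\hat\pi_p=\pi^*_p$, so $\pi^*\in\mathcal P_{r-1}$. The lemma follows by induction. ∎

## Appendix E: Proof of Proposition 4

Write $\rho=\rho(\mu)$ and $T'=T/I-d$. Each phase uses at most $T'+d=T/I$ samples.

For integer marginals, the vertices of $\mathcal P$ are integer vectors. Thus $\Lambda(Z)\ge1$ whenever $|Z|\ge2$. The uniform choice of $w$ gives $\Lambda(\mathcal A)\le2dM^2<2^I$. A single plan has $\Lambda=0$, so the kept prefix is never empty. Hence exactly one plan remains after at most $I$ phases.

Condition on the set $Z\ni\pi^*$ at the start of a phase, and suppose that $\pi^*$ is discarded in this phase. Let $Z^+$ be the kept prefix together with the next plan in the order. Then $\Lambda(Z^+)>\Lambda(Z)/2$, and no member of $Z^+$ has a larger empirical cost than $\pi^*$.

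Normalize an admissible vector to a probability vector, apply (1) and the triangle inequality, and take the infimum over admissible vectors. This gives

$$\Lambda(Z^+)\le4\rho\max_{\pi\in Z^+}\big(\mu^\top(\pi-\pi^*)\big)^2.$$

Therefore, some $\pi\in Z$ satisfies both $(\mu^\top(\pi-\pi^*))^2>\Lambda(Z)/(8\rho)$ and $\hat\mu^\top(\pi-\pi^*)\le0$.

For each fixed $\pi\in Z$, the error $(\hat\mu-\mu)^\top(\pi-\pi^*)$ is sub-Gaussian with variance proxy at most $\Lambda(Z)/T'$. The two conditions therefore hold together with probability at most $\exp(-T'/(16\rho))$. A union bound over the plans and the phases completes the proof. ∎
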